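# A Short Proof of Convergence for Algorithm Families Computing Strong Converse Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jitsumatsu and Oohama introduced a family of fixed-slope algorithms for the strong converse exponent in lossy source coding. They stated a convergence theorem for the family and derived a Blahut-type expression of the exponent. We give short proofs of both results for finite alphabets. Every update in the family solves one pointwise equation between products of marginal and conditional probabilities. Averaging the logarithm of this equation gives an exact identity, from which convergence follows without differentiation or optimality conditions. The distributions converge whenever the first update is defined. If the initial distribution is strictly positive, the limit is globally optimal and the error in the objective after $n$ steps is $O(1/n)$. The same proof covers the fixed-slope channel coding family of Tridenski, Somekh-Baruch and Zamir. Together with one separation argument, the identity also shows that the two forms of the strong converse exponent agree, both for sources and for channels.

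## I. Introduction

The algorithms of Arimoto [1] and Blahut [2] compute capacity and the rate distortion function by repeatedly optimizing a surrogate objective. Arimoto later extended the method to exponent functions [3]. Tridenski, Somekh-Baruch and Zamir [4] placed several algorithms for the channel coding strong converse exponent in one parametric family, and Jitsumatsu and Oohama [5] constructed its counterpart for lossy source coding.

The main result of [5] has two parts. Every member of the source coding family converges to an optimal distribution [5, Theorem 4]. The optimal values yield an expression of Csiszár and Körner's exponent in terms of slope parameters [5, Theorem 5]. The purpose of this paper is to prove both parts by a short argument. Table I lists the statements covered, all for finite alphabets.

**Table I. Statements proved in this paper**

| Statement | Location in [5] | Here |
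|---|---|---|
| Convergence of the source coding family, to a global optimum for a positive start | Theorem 4, Appendices I and J | Theorem 1 |
| The same for the channel coding family | Theorems 1 and 2 | Theorem 1, Remark 1 |
| $G_{\rm CK}=G_{\rm JO}$ | Theorem 5, Appendices E–H | Theorem 2 |
| $G_{\rm DK}=G_{\rm AR}$ | Section III-B | Theorem 2 |
| $E_{\rm CK}=E_{\rm r}$ for a feasible cost constraint | Section IV | Proposition 1 |

The convergence proofs for the families in [4] and [5] follow Csiszár and Tusnády [6]. They first solve the inner minimization in two parameter regimes. They then differentiate the surrogate along a segment to obtain a three-point inequality. The same inequality drives the general theory of Bregman proximal methods [7], which has been applied to Arimoto–Blahut algorithms in [8]. These arguments rest on a first-order optimality condition, which needs care when some probabilities vanish.

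We observe that, in every regime, the update from $p$ to $r$ solves an equation
$$
Z\,r^{\mathbf u+\mathbf s}=\kappa\,p^{\mathbf s},
$$
where $Z$ is a constant and the powers denote products of marginal and conditional probabilities. Averaging its logarithm shows at once that $r$ minimizes the surrogate and that the three-point inequality [4, Eq. (36)] is an equality. No derivative and no convexity of the objective is needed. We also obtain convergence of the distributions themselves, which is asserted in [5, Theorem 4], although the proof there treats only the objective values. Global optimality requires a condition on the initial distribution, and Remark 1 shows that ours is necessary and sufficient.

Several ideas below are borrowed. Averaging the logarithm of an update and telescoping goes back to Arimoto [1]. It is used for one channel coding algorithm in [5, Appendix B], and by Hayashi [9] for steps regularized by a single relative entropy. Monitoring the divergence from a limit point is also classical [1], [6]. Our contribution is the formulation that lets this direct argument handle both families in full.

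For the equality of exponents, Lagrange duality is the standard route. Tridenski and Zamir [10, Theorem 3] obtained the source coding formula for a fixed reproduction distribution by repeated minimax exchanges. Proofs for channels appear in [11] and [12, Section II-A]. We use one exchange, which we prove, and the same identity as for convergence. We do not treat the fixed-rate algorithms of [4].

Section II gives the definitions. Section III proves convergence, and Section IV proves the match of the strong converse exponents. Section V, which is not needed for these results, adds the match of the channel error exponents by a classical argument.

## II. Definitions of Exponent Functions

The alphabets $\mathcal X$ and $\mathcal Y$ are finite, logarithms are natural, and $|z|^+=\max\{z,0\}$. For a joint distribution $q$, its mutual information is $I(q)$. A minimum over the empty set is $+\infty$.

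### A. Exponent functions in channel coding

Let $W$ be a channel with input cost $c(x)\ge0$, and let $R,\Gamma\ge0$. Put
$$
E_0^{(\rho,\nu)}(p_X)=-\log\sum_y\Big[\sum_xp_X(x)\{W(y|x)e^{\rho\nu c(x)}\}^{\frac1{1+\rho}}\Big]^{1+\rho}.
$$

*Definition 1:* The strong converse exponents of Dueck and Körner [13] and of Arimoto [14] are
$$
\begin{aligned}
G_{\rm DK}&=\min_{q:\,\mathrm E_q c\le\Gamma}\{D(q_{Y|X}\|W|q_X)+|R-I(q)|^+\},\\
G_{\rm AR}&=\sup_{-1<\rho\le0}\ \sup_{\nu\ge0}\ \min_{p_X}\{-\rho R+\rho\nu\Gamma+E_0^{(\rho,\nu)}(p_X)\}.
\end{aligned}
$$

### B. Exponent functions in lossy source coding

Let $P$ be a source distribution and let $R,\Delta\ge0$. Let $d(x,y)\ge0$ be a distortion measure with $\min_yd(x,y)=0$ for every $x$. Put
$$
R(\Delta|q_X)=\min_{q_{Y|X}:\,\mathrm E_qd\le\Delta}I(q),\qquad
E_{0,\rm s}^{(\rho,\nu)}(p_Y)=\log\sum_xP(x)\Big[\sum_yp_Y(y)e^{-\nu d(x,y)}\Big]^{-\rho}.
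$$

*Definition 2:* The strong converse exponents of Csiszár and Körner [15] and of Jitsumatsu and Oohama [5] are
$$
\begin{aligned}
G_{\rm CK}&=\min_{q_X}\{D(q_X\|P)+|R(\Delta|q_X)-R|^+\},\\
G_{\rm JO}&=\sup_{-1\le\rho<0}\ \sup_{\nu\ge0}\ \min_{p_Y}\{\rho R+\rho\nu\Delta-E_{0,\rm s}^{(\rho,\nu)}(p_Y)\}.
\end{aligned}
$$

## III. Algorithms for the Strong Converse Exponents

### A. The algorithm families

For a joint distribution $p$ and $\mathbf s\in[0,\infty)^4$, define
$$
p^{\mathbf s}(x,y)=p_X(x)^{s_1}\,p_{Y|X}(y|x)^{s_2}\,p_Y(y)^{s_3}\,p_{X|Y}(x|y)^{s_4}.
$$
Here $0^0=1$, and a conditional probability given a null event is $0$. Note that $p^{\mathbf s}$ is positive on the support of $p$. The quantity
$$
\begin{aligned}
D_{\mathbf s}(q,p)=\mathrm E_q\log\frac{q^{\mathbf s}}{p^{\mathbf s}}
={}&s_1D(q_X\|p_X)+s_2D(q_{Y|X}\|p_{Y|X}|q_X)\\
&+s_3D(q_Y\|p_Y)+s_4D(q_{X|Y}\|p_{X|Y}|q_Y)
\end{aligned}
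$$
lies in $[0,\infty]$, vanishes at $p=q$, and is non-decreasing in each $s_j$.

Fix $\lambda\in[0,1]$ and $\nu\ge0$. In both coding problems, the function to be minimized has the form
$$
\Theta(q)=\mathrm E_q\log\frac{q^{\mathbf u}}{\kappa},
$$
with $\kappa$ and $\mathbf u$ as follows.

| | $\kappa(x,y)$ | $\mathbf u$ | $\Theta(q)$ |
|---|---|---|---|
| Source | $P(x)e^{-\lambda\nu d(x,y)}$ | $(1-\lambda,0,0,\lambda)$ | $D(q_X\Vert P)+\lambda I(q)+\lambda\nu\,\mathrm E_qd$ |
| Channel | $W(y\vert x)e^{-\lambda\nu c(x)}$ | $(0,1-\lambda,\lambda,0)$ | $D(q_{Y\vert X}\Vert W\vert q_X)-\lambda I(q)+\lambda\nu\,\mathrm E_qc$ |

Let $\mathcal Q$ be the compact convex set of distributions that vanish wherever $\kappa$ does. On $\mathcal Q$, the function $\Theta$ is a linear combination of entropies plus a linear term, so it is continuous. Outside $\mathcal Q$ it is $+\infty$.

Choose $\mathbf s\in[0,\infty)^4$ and put $\mathbf w=\mathbf u+\mathbf s$. The surrogate objective and its minimum are
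$$
J(q,p)=\Theta(q)+D_{\mathbf s}(q,p)=\mathrm E_q\log\frac{q^{\mathbf w}}{\kappa\,p^{\mathbf s}},\qquad
\hat J(p)=\min_qJ(q,p).
\tag{1}
$$
Since $J(q,p)\ge\Theta(q)$ and $J(p,p)=\Theta(p)$, we have
$$
\min\Theta\le\hat J(p)\le\Theta(p).
\tag{2}
$$
Hence $\min\hat J=\min\Theta$, and every minimizer of $\Theta$ minimizes $\hat J$. Starting from a joint distribution $p_0$, the algorithm computes
$$
p_{i+1}=\arg\min_qJ(q,p_i),\qquad i=0,1,2,\ldots
\tag{3}
$$

*Definition 3:* A vector $\mathbf w\in[0,\infty)^4$ is *balanced* if $w_1=w_2>0$ or $w_3=w_4>0$.

The families in [5] have $\lambda\in(0,1)$ and $\mathbf s=(1-\lambda)\mathbf t$, with $\mathbf t$ in one of four sets $\mathcal T_1,\dots,\mathcal T_4$. Their defining conditions say exactly that $\mathbf w$ is balanced:

| | $w_1=w_2$ | $w_3=w_4$ |
|---|---|---|
| Source | $\mathcal T_4:\ t_2=t_1+1$ | $\mathcal T_3:\ t_3=t_4+\lambda/(1-\lambda)$ |
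| Channel | $\mathcal T_1:\ t_1=t_2+1$ | $\mathcal T_2:\ t_4=t_3+\lambda/(1-\lambda)$ |

The algorithm of [5, Theorem 2] is the channel case $\mathbf s=(0,0,0,\lambda)$, for which $\mathbf w$ is balanced for all $\lambda\in(0,1]$.

### B. The update equation

For balanced $\mathbf w$, the chain rule gives
$$
D_{\mathbf w}(q,p)\ge\beta\,D(q\|p),
\tag{4}
$$
where $\beta>0$ is the common value of the two equal coordinates.

**Lemma 1.** *Let $\mathbf w$ be balanced, and let $h\ge0$ be a function on $\mathcal X\times\mathcal Y$ that is not identically zero. There are a distribution $r$ and a constant $Z>0$ such that $Z\,r^{\mathbf w}=h$. Consequently, for every distribution $q$,*
$$
\mathrm E_q\log\frac{q^{\mathbf w}}{h}=-\log Z+D_{\mathbf w}(q,r),
\tag{5}
$$
*and $r$ is the unique minimizer of the left side.*

*Proof:* Suppose $w_3=w_4>0$. Since $r_Yr_{X|Y}=r_Xr_{Y|X}$, we have $r^{\mathbf w}=r_X^a\,r_{Y|X}^b$, where $a=w_1+w_3>0$ and $b=w_2+w_3>0$. Put
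$$
K(x)=\sum_yh(x,y)^{1/b},\qquad Z=\Big[\sum_xK(x)^{b/a}\Big]^a,
\tag{6}
$$
and take $r_X=K^{b/a}/Z^{1/a}$, with $r_{Y|X}=h^{1/b}/K$ wherever $K>0$. Then $r_X^ar_{Y|X}^b=h/Z$. If $w_1=w_2>0$, exchange the roles of $X$ and $Y$, so that $a=w_1+w_3$ and $b=w_1+w_4$.

Substituting $h=Zr^{\mathbf w}$ gives (5), and uniqueness follows from (4). ∎

Taking $h=\kappa p_i^{\mathbf s}$ gives the explicit updates derived in [4] and [5, Appendix I]. (For $\mathcal T_3$, the display of Algorithm 6 in [5] misprints the exponent $1/b$. The appendix has the correct value $b=\lambda+(1-\lambda)(t_2+t_4)$.)

### C. Convergence

**Theorem 1.** *In either coding problem, let $\mathbf w=\mathbf u+\mathbf s$ be balanced, and suppose that $J(q,p_0)<\infty$ for some $q$. Then (3) defines a unique sequence, and $p_i$ converges to a distribution $q^*$. For every distribution $q$ and every $n\ge1$,*
$$
\Theta(q^*)\le\Theta(p_n)\le\hat J(p_{n-1})\le\Theta(q)+\frac{D_{\mathbf s}(q,p_0)}{n}.
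\tag{7}
$$
*If $D_{\mathbf s}(q,p_0)<\infty$ for some minimizer $q$ of $\Theta$, in particular if $p_0$ is strictly positive, then $q^*$ minimizes both $\Theta$ and $\hat J$.*

*Proof:* Suppose $\hat J(p_i)<\infty$, which holds for $i=0$. Then $h=\kappa p_i^{\mathbf s}$ is not identically zero. By (1) and Lemma 1, $p_{i+1}$ is well defined and
$$
\boxed{\ \Theta(q)+D_{\mathbf s}(q,p_i)=\hat J(p_i)+D_{\mathbf w}(q,p_{i+1})\ }
\tag{8}
$$
for every $q$. We use this identity three times.

*Descent.* Setting $q=p_{i+1}$ and using (2) gives
$$
\hat J(p_{i+1})\le\Theta(p_{i+1})\le\hat J(p_i)<\infty.
\tag{9}
$$
By induction, (8) and (9) hold for all $i$.

*Rate.* Let $q$ satisfy $J(q,p_0)<\infty$, since otherwise the last inequality of (7) is trivial. Because $D_{\mathbf w}\ge D_{\mathbf s}$, all terms of (8) are finite by induction, and
$$
\hat J(p_i)-\Theta(q)\le D_{\mathbf s}(q,p_i)-D_{\mathbf s}(q,p_{i+1}).
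$$
Summing over $i<n$ and using (9) gives $n\{\hat J(p_{n-1})-\Theta(q)\}\le D_{\mathbf s}(q,p_0)$.

*Limit.* Let $q^*\in\mathcal Q$ be a limit point of $(p_i)_{i\ge1}$. Continuity and (9) give $\Theta(q^*)\le\Theta(p_{i+1})\le\hat J(p_i)$ for all $i$, which completes (7). Setting $q=q^*$ in (8) now gives
$$
D_{\mathbf w}(q^*,p_{i+1})\le D_{\mathbf s}(q^*,p_i)\le D_{\mathbf w}(q^*,p_i).
$$
Thus $D_{\mathbf w}(q^*,p_i)$ is non-increasing. It tends to zero along a subsequence on which $p_i\to q^*$, because there $p_i^{\mathbf w}\to(q^*)^{\mathbf w}>0$ on the support of $q^*$. Hence the whole sequence $D_{\mathbf w}(q^*,p_i)$ tends to zero. By (4) and Pinsker's inequality, $p_i\to q^*$.

For the last assertion, let $n\to\infty$ in (7) and apply (2). ∎

*Remark 1:* The condition on $p_0$ is also necessary for global optimality. Let $S$ be the support of $p_0^{\mathbf s}$. If a distribution $p$ is supported in $S$, then so is $p^{\mathbf s}$, as one checks separately for each of the four factors. The equation $Zp_{i+1}^{\mathbf w}=\kappa p_i^{\mathbf s}$ therefore keeps $p_1,p_2,\ldots$ supported in $S$, so $D_{\mathbf s}(q^*,p_0)<\infty$. By (7), $q^*$ minimizes $\Theta$ over $\{q:D_{\mathbf s}(q,p_0)<\infty\}$. This recovers the restricted minimum in [4, Theorem 2].

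The condition is left implicit in [5, Theorem 4], but it cannot be dropped. Take a uniform binary source, Hamming distortion, $\nu>0$, $\lambda\in(0,1)$ and $\mathbf s=(0,0,\lambda,0)$. If the $Y$-marginal of $p_0$ is a point mass, it never changes, and $\hat J(p_i)=-\log\frac{1+e^{-\lambda\nu}}2$ by (12) below. The uniform $Y$-marginal gives the strictly smaller value $-\lambda\log\frac{1+e^{-\nu}}2$.

## IV. The Match of the Strong Converse Exponents

We need the following standard form of Lagrange duality.

**Lemma 2.** *Let $f_1,\dots,f_m$ and $g$ be continuous convex functions on a nonempty compact convex subset $\mathcal C$ of a Euclidean space. Then*
$$
\min_{q\in\mathcal C:\,g(q)\le0}\ \max_jf_j(q)=\sup_{\pi}\ \sup_{\mu\ge0}\ \min_{q\in\mathcal C}\Big\{\sum_j\pi_jf_j(q)+\mu g(q)\Big\},
\tag{10}
$$
*where $\pi$ ranges over any set of probability vectors that contains all the strictly positive ones.*

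*Proof:* The inequality $\ge$ is immediate. Let $\gamma$ be a real number below the left side, and put $F=(f_1-\gamma,\dots,f_m-\gamma,g)$. The set $F(\mathcal C)+[0,\infty)^{m+1}$ is closed and convex and does not contain the origin. Its point $v$ nearest to the origin satisfies $v\cdot z\ge\|v\|^2>0$ for every $z$ in the set. This forces $v\ge0$, because the coordinates of $z$ can be increased without bound.

Since $F$ is bounded, we may increase every coordinate of $v$ slightly and still have $v\cdot F>0$ on $\mathcal C$. Dividing by $v_1+\dots+v_m$ gives a strictly positive $\pi$ and a $\mu>0$ for which the minimum on the right side exceeds $\gamma$. ∎

**Theorem 2.** *In the settings of Section II, $G_{\rm CK}=G_{\rm JO}$ for all $R,\Delta\ge0$, and $G_{\rm DK}=G_{\rm AR}$ for all $R,\Gamma\ge0$.*

*Proof:* Since $D_{\mathbf u}\ge0$, we have $\Theta(q)=\max_p\mathrm E_q\log(p^{\mathbf u}/\kappa)$, a maximum of functions linear in $q$. Thus $\Theta$ is convex for every $\lambda\in[0,1]$. The cases $\nu=0$, $\lambda\in\{0,1\}$ show that the functions $f_1,f_2$ below are convex and continuous on $\mathcal Q$.

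For the source, put $f_1=D(q_X\|P)$, $f_2=f_1+I(q)-R$ and $g=\mathrm E_qd-\Delta$. Then
$$
G_{\rm CK}\overset{\rm(a)}=\min_{q\in\mathcal Q:\,g\le0}\max\{f_1,f_2\}
\overset{\rm(b)}=\sup_{0<\lambda\le1}\ \sup_{\nu\ge0}\{\min\Theta-\lambda R-\lambda\nu\Delta\}.
\tag{11}
$$
Step (a) holds because $|z-R|^+$ is non-decreasing in $z$. Step (b) is Lemma 2 with $\pi=(1-\lambda,\lambda)$ and $\mu=\lambda\nu$.

Take $\mathbf s=(0,0,\lambda,0)$, so that $\mathbf w=(1-\lambda,0,\lambda,\lambda)$ is balanced with $a=1$ and $b=\lambda$. Formula (6) with $h=Pe^{-\lambda\nu d}p_Y^\lambda$ gives
$$
\hat J(p)=-\log Z=-\log\sum_xP(x)\Big[\sum_yp_Y(y)e^{-\nu d(x,y)}\Big]^\lambda=-E_{0,\rm s}^{(-\lambda,\nu)}(p_Y).
\tag{12}
$$
Since $\min\Theta=\min\hat J$, the right side of (11) is $G_{\rm JO}$.

For the channel, put $f_1=D(q_{Y|X}\|W|q_X)$, $f_2=f_1+R-I(q)$ and $g=\mathrm E_qc-\Gamma$. Lemma 2 gives
$$
G_{\rm DK}=\sup_{0<\lambda<1}\ \sup_{\nu\ge0}\{\min\Theta+\lambda R-\lambda\nu\Gamma\}.
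$$
Take $\mathbf s=(1-\lambda,0,0,0)$, so that $w_1=w_2=1-\lambda$, $a=1$ and $b=1-\lambda$. Formula (6), with $X$ and $Y$ exchanged, gives $\hat J(p)=E_0^{(-\lambda,\nu)}(p_X)$. Thus $G_{\rm DK}$ is the supremum defining $G_{\rm AR}$, restricted to $\rho\ne0$. The term $\rho=0$ equals $0\le G_{\rm DK}$ and does not change the supremum. ∎

The proof does not use Theorem 1. The two results together show that, for $\lambda\in(0,1)$ and a strictly positive start, every member of either family computes the slope-parameter form of its exponent.

## V. The Match of the Error Exponents

For completeness we derive the identity of [5, Section IV] from Lemma 2. The argument is the classical one through the Rényi radius (see Csiszár [16]), and we claim no novelty for it. In this section $p$ is an input distribution and $V$ is a channel. The two forms of the random coding exponent [15], [17] are
$$
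\begin{aligned}
E_{\rm CK}&=\max_{p:\,\mathrm E_pc\le\Gamma}\ \min_V\{D(V\|W|p)+|I(p,V)-R|^+\},\\
E_{\rm r}&=\sup_{0\le\rho\le1}\ \inf_{\nu\ge0}\ \max_p\{-\rho R+\rho\nu\Gamma+E_0^{(\rho,\nu)}(p)\}.
\end{aligned}
$$

**Proposition 1.** *If $R\ge0$ and $\Gamma\ge\min_xc(x)$, then $E_{\rm CK}=E_{\rm r}$.*

*Proof:* We may restrict $V$ to channels that vanish wherever $W$ does. Then $D(V\|W|p)+\rho I(p,V)$ is continuous, convex in $V$ and concave in $p$. Its minimum $\phi_\rho(p)$ over $V$ is therefore continuous and concave. Apply Lemma 2 first in $V$, with $m=2$ and $g=0$, and then in $p$, with $m=1$ and $f_1=-\phi_\rho$. This gives
$$
E_{\rm CK}=\sup_{0\le\rho\le1}\ \inf_{\nu\ge0}\ \max_p\{-\rho R+\rho\nu\Gamma+\phi_\rho(p)-\rho\nu\,\mathrm E_pc\}.
$$
The term $\rho=0$ is zero here and in $E_{\rm r}$, so fix $\rho>0$ and $\nu\ge0$. For a distribution $Q$ on $\mathcal Y$, put
$$
k_Q(x)=\sum_y\{W(y|x)e^{\rho\nu c(x)}\}^{\frac1{1+\rho}}Q(y)^{\frac\rho{1+\rho}}.
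$$
Then
$$
\phi_\rho(p)-\rho\nu\,\mathrm E_pc\overset{\rm(a)}=-(1+\rho)\max_Q\mathrm E_p\log k_Q,\qquad
E_0^{(\rho,\nu)}(p)\overset{\rm(b)}=-(1+\rho)\log\max_Q\mathrm E_pk_Q.
$$
Step (a) follows from $I(p,V)=\min_QD(V\|Q|p)$ by minimizing over each row of $V$. Step (b) is Hölder's inequality with its equality case.

By Jensen's inequality, the first quantity is at least the second. Conversely, $k_Q(x)$ is concave in $Q$, so Lemma 2 with $f_x=-k_Q(x)$ and $g=0$ yields a $Q^*$ with $\min_xk_{Q^*}(x)=\inf_p\max_Q\mathrm E_pk_Q$. Using $Q^*$ in (a) bounds the first quantity by $\max_pE_0^{(\rho,\nu)}(p)$. The two quantities thus have the same maximum over $p$. ∎
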